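# Complete independence-based causal structure learning with deterministic relations and structural zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what can be learned about a causal DAG when variables may be functions of other variables and probability tables may contain zeros. Faithfulness is replaced by a condition on single mechanisms, called autonomy. Its variable form holds almost surely in linear Gaussian models with arbitrary exact linear relations. We prove that under this form two local moves generate all ambiguities, and that the equivalence class is learnable in polynomial time for bounded in-degree. Its event form holds almost surely in every discrete network, whatever its zeros and repeated rows. There the class is described exactly by a pattern, which we compute from polynomially many tests on boundedly many variables. Selecting a single DAG from that class, however, is NP-hard.

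*Keywords:* Causality, Bayesian networks, Structure learning, Faithfulness, Information equivalence

## 1. Introduction

Learning a causal Directed Acyclic Graph (DAG) from conditional independencies requires an assumption about where those independencies come from. Faithfulness attributes all of them to the graph. Its usual defence is that the exceptions have Lebesgue measure zero [3]. This defence fails for a system that contains a sum, a threshold or an impossible combination of values. Such a system lies in a null set by design.

Lemeire, Meganck, Cartella and Liu [1] studied the resulting *information equivalences*, in which different sets of variables carry the same information about a target. They aimed to describe all DAGs that remain possible, by local exchanges of edges, and to learn that description. They assumed triangle faithfulness, context-independence of the equivalences and identifiability of so-called 2-1 patterns. Their algorithm is not complete.

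We leave the deterministic part of the system arbitrary and apply the measure zero argument only to the remaining parameters. None of those three assumptions is used. There are three main results.

1. When mechanisms are autonomous at the level of variables, the equivalence class is generated by covered edge reversals and replacements of a parent set by an equivalent one. A member can be learned with polynomially many tests. This covers singular Gaussian models, with no in-degree bound on the deterministic variables.
2. For discrete networks with arbitrary zeros and repeated rows, an exact description of the class can be learned with polynomially many tests of bounded order. No method that is almost surely correct can return a smaller class.
3. In this second setting it is NP-hard to produce one member of the class.

Section 2 fixes notation and Section 3 introduces autonomy. Section 4 treats the variable form and Section 5 treats arbitrary zeros. Section 6 gives the hardness result and Section 7 reviews earlier work. Appendix A contains the proofs.

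## 2. Independence-based learning with determinism

Let $V$ be a set of $n$ causally sufficient, discrete or real-valued variables with distribution $P$. A DAG is *Markovian* if each variable $X$ is independent of its non-descendants given its parents $Pa(X)$. It suffices to require this for the predecessors in one topological order.

In a statement $A\perp B\mid C$ the arguments may overlap. We use symmetry, decomposition, weak union and contraction, but not intersection. We do not impose minimality. It can be added by keeping only the minimal members of the classes below.

The *closure* $cl(Z)$ of $Z\subseteq V$ consists of the variables that are almost surely functions of $Z$. It can be read from the independencies, because $X\in cl(Z)$ exactly when $X\perp X\mid Z$. A set equal to its closure is a *flat*. A variable is *deterministic* in a DAG if $X\in cl(Pa(X))$, and *noisy* otherwise.

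A *mechanism* is a pair of flats $(F,\Phi)$ with $F\subseteq\Phi$. It is *trivial* if $F=\Phi$. The mechanism of $X$ in a DAG is
$$\big(cl(Pa(X)),\ cl(Pa(X)\cup\{X\})\big).$$
We say that $C$ *fixes* $F$ if $F\subseteq cl(C)$.

## 3. Autonomy

Suppose that the inputs of a mechanism lie on one side of an independence. If the independence does not rely on the tuning of that mechanism, we expect that its output can join them. The exception is when the inputs are held fixed, since the output may then belong to the other side.

**Definition 1** (*Autonomy*). A mechanism $(F,\Phi)$ is autonomous if, for all $A,B,C$ with $A\perp(B,F)\mid C$, at least one of the following holds:

- (i) $A\perp(B,\Phi)\mid C$;
- (ii) $C$ fixes $F$ and $(A,\Phi)\perp B\mid C$.

A DAG is autonomous if all its mechanisms are. Trivial mechanisms always satisfy (i).

Recall $D$-separation [2]. Some nodes are marked as functions of their parents. Let $K$ be the smallest superset of $C$ that contains each marked node whose parents it contains. We call $P$ *$D$-faithful* if $A\perp B\mid C$ holds exactly when no path, possibly of length zero, between $A\setminus K$ and $B\setminus K$ is active given $K$. Without functional dependencies this is ordinary faithfulness.

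**Theorem 1.**

*(a) If $P$ is $D$-faithful to $G$, then $G$ is autonomous.*

*(b) In a linear Gaussian model on $G$, declare any variables noise-free and fix their coefficients arbitrarily. For almost all coefficients and noise variances of the other variables, $G$ is autonomous.*

Autonomy is incomparable with triangle faithfulness. Part (b) covers $Z=A+X$, $Y=Z-X$, where two paths in a triangle cancel. On the other hand, the XOR of two exactly fair coins is triangle faithful but not autonomous.

Fix an integer $k$. A mechanism is *small* if $F$ is the closure of at most $k$ variables and $\Phi$ is the closure of at most $k+1$. It is *locally autonomous* if Definition 1 holds whenever $A$ and $B$ involve at most $k+1$ variables each and $C$ at most $k$. Checking this takes $O(n^{3k+2})$ tests.

## 4. Ambiguities following from deterministic relations

### 4.1. The equivalence class

Consider two moves on a DAG.

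- **Reversal.** Reverse a covered edge, that is, an edge $X\to Y$ with $Pa(Y)=Pa(X)\cup\{X\}$.
- **Replacement.** Replace $Pa(X)$ by a set $Z$ of non-descendants of $X$, provided that $cl(Z)=cl(Pa(X))$ or that both sets determine $X$.

**Theorem 2.** *Let $G$ be Markovian and autonomous. A DAG $H$ is Markovian and autonomous if and only if it can be reached from $G$ by reversals and replacements.*

Without functional dependencies replacements do nothing, and we recover Chickering's theorem [4]. Both moves preserve the Markov condition for every distribution with the same closure operator. The ambiguity they create is therefore unavoidable.

For example, let $A$ and $B$ be independent Gaussian variables, let $S=A+B$, and let $Y$ be a generic noisy effect of $A$ and $B$. Any two of $A,B,S$ can serve as parents of $Y$. The direction $A\to S\leftarrow B$ is identified.

The idea of the proof is to follow a mechanism of $H$ through the mechanisms of $G$. Those on which it depends form a chain, each taking all its inputs from the previous one. Such a chain can be reversed one link at a time.

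### 4.2. The learning algorithm

**Algorithm 1.**

- **S1.** Put $U=cl(\emptyset)$ and give its members no parents.
- **S2.** While $U\ne V$:
  - **a.** Consider the small, nontrivial, locally autonomous mechanisms with $F\subseteq U$ and $\Phi\perp U\mid F$. Choose one with $\Phi$ maximal under inclusion. Write $F=cl(Z)$ and $\Phi=cl(T)$ with $|Z|\le k$ and $|T|\le k+1$.
  - **b.** List $T\setminus U$ in any order. Give each member the set $Z$ and the earlier members as parents.
  - **c.** Give each variable of $cl(U\cup T)\setminus(U\cup T)$ a minimal determining subset of $U\cup T$ as parents. Replace $U$ by $cl(U\cup T)$.

**Theorem 3** (*Correctness and completeness*). *Let $G$ be Markovian and autonomous, and let its noisy variables have at most $k$ parents. Algorithm 1 uses $O(n^{5k+3})$ tests and returns a Markovian and autonomous DAG. The DAGs reachable from the output by the two moves are exactly the Markovian and autonomous DAGs, and include $G$.*

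For Gaussian variables every test is a computation with the covariance matrix.

## 5. Arbitrary zeros and context-dependent equivalences

Discrete functions can violate Definition 1 for all parameter values. Let $X\in\{0,1,2,3\}$ be a root, and let $T_i$ indicate $X\ge i$. Then $T_1\perp T_3\mid T_2$. The root can join $T_1$ when $T_2=0$ and $T_3$ when $T_2=1$, but neither choice works in both contexts. We therefore pass from variables to events.

### 5.1. Mechanisms on events

Let each variable have at most $q$ values, and let $\Omega$ be the support of $P$. Events are subsets of $\Omega$ and random variables are functions on $\Omega$. Thus two descriptions that agree on the support denote the same event. To the left of a conditioning bar, an event stands for its indicator. The *width* of an event is the least number of variables that determine it.

Given a DAG and a variable $X$, group the points of $\Omega$ according to the value of the row $P(X\mid Pa(X))$. The groups are the *contexts* of $X$. This is the partition used in [1, Appendix B] to explain information equivalence.

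The values of $X$ split a context $F$ into nonempty *outcomes*. Let $\Phi$ be this partition, viewed as a random variable with one extra value outside $F$. The pairs $(F,\Phi)$ with at least two outcomes are the *event mechanisms* of the DAG.

The **event form** of Definition 1 applies to any partition $\Phi$ of any nonempty event $F$. Now $A$ and $B$ are random variables, $C$ is a nonempty event, and "$C$ fixes $F$" means $C\subseteq F$. For local autonomy, $A$ and $B$ are each functions of at most $k+1$ variables and $C$ has width at most $k$. An event mechanism is small if $F$ is determined by at most $k$ variables and $\Phi$ by at most $k+1$.

### 5.2. Stability

Let $G$ be Markovian with event mechanisms $(F_j,\Phi_j)$. Let $M(G)$ be the family of distributions
$$Q(\omega)=\prod_{j:\ \omega\in F_j}\theta_j(\Phi_j(\omega)),\qquad\omega\in\Omega,\tag{1}$$
where each $\theta_j$ is a positive probability vector on the outcomes of mechanism $j$. These are the networks obtained by changing the numbers while keeping the zeros and repeated rows. Each has support $\Omega$ and satisfies $\theta_j(O)=Q(O)/Q(F_j)$.

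**Definition 2** (*Stability*). $P$ is $r$-stable for $G$ if every statement $A\perp B\mid C$ that holds in $P$, and whose arguments are jointly determined by at most $r$ variables, holds throughout $M(G)$. Stable means $n$-stable.

**Theorem 4.**

*(a) Prescribe a DAG, the zero entries of its tables, and which rows within each table are equal. For almost all values of the free entries, the distribution is stable.*

*(b) If every independence of $Q\in M(G)$ holds throughout $M(G)$, then the event mechanisms of $G$ are autonomous for $Q$.*

### 5.3. The pattern

**Definition 3** (*Pattern*). The pattern of a DAG $G$ assigns to each event $E$ the integer
$$w_G(E)=\#\{j:E\text{ is an outcome of }\Phi_j\}-\#\{j:F_j=E\}.$$

For bounded in-degree and bounded $q$ it has $O(n)$ nonzero values. It is the reduced Horn matrix of [6], written as a function on events.

Take $X\to Y\to Z$, where $Y=f(X)$ and $f$ is neither constant nor injective. With $\delta_E$ the unit mass at $E$, the pattern is
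$$\sum_x\delta_{\{X=x\}}+\sum_{y,z}\delta_{\{Y=y,Z=z\}}-\sum_y\delta_{\{Y=y\}}-\delta_\Omega .$$
Six structures are listed for this example in [1]. Five have this pattern, while $Z\to X\to Y$ does not. The class is larger than in Section 4 because repeated rows are now allowed.

**Algorithm 2.**

- **S1.** Start with an empty list $L$ of events, an empty set $U$ of variables, and $w=0$.
- **S2.** While some nonempty event $F$ determined by at most $k$ variables of $U$ is untreated, treat it as follows. The first such event is $\Omega$.
  - **a.** Let $\mathcal A$ contain the nonempty events $E\subsetneq F$ of width at most $k+1$ such that $E\perp B\mid F$ for all $B\in L$ and $(F,\{E,F\setminus E\})$ is locally autonomous.
  - **b.** Pick a point $\omega_E$ in each $E\in\mathcal A\cup\{F\}$. Define $u$ on $\mathcal A\cup\{F\}$ by the triangular system
  $$\sum_{E':\ \omega_E\in E'\subseteq E}u(E')=\begin{cases}1&E\ne F,\\0&E=F.\end{cases}\tag{2}$$
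  Add $u$ to $w$, and add $\mathcal A$ to $L$.
  - **c.** As long as possible, add to $U$ a variable $X$ with the following property. For some $Z\subseteq U$ with $|Z|\le k$, every nonempty event $\{Z=z,X=x\}$ equals $\{Z=z\}\cap B$ for some $B\in L\cup\{\Omega\}$.
- **S3.** Return $w$.

Besides independence tests, the algorithm only asks whether events of width at most $5k+3$ are empty, and for a point in those that are not.

**Theorem 5** (*Correctness and completeness*). *Fix $k$ and $q$, and put $r=5k+3$. Let $G$ be Markovian with in-degree at most $k$, and let $P$ be $r$-stable for $G$.*

*(a) Algorithm 2 returns $w_G$ in polynomial time. It uses $O(n^r)$ tests, each on at most $r$ variables.*

*(b) If a DAG $H$ has $w_H=w_G$, then $H$ is Markovian, $M(H)=M(G)$, and $P$ is $r$-stable for $H$.*

*(c) If $H$ is Markovian with in-degree at most $k$ and $P$ is $r$-stable for $H$, then $w_H=w_G$.*

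This class cannot be reduced by using other features of the distribution. In (b), the parameters of $G$ and $H$ are smooth functions of each other, so the two families have the same null sets. A method that almost surely retains $H$ when $H$ is true must also almost surely retain it when $G$ is true.

### 5.4. Finite sample case

Measure a dependence by
$$\max_{a,b}\big|P(a,b,C)P(C)-P(a,C)P(b,C)\big|.$$
Suppose that on at most $r$ variables this quantity is always zero or at least $\gamma$. Suppose also that nonempty events of width at most $r$ have probability at least $\gamma$.

By Hoeffding's inequality, $32\gamma^{-2}\ln(2n^r2^{q^r}/\delta)$ observations estimate all events on at most $r$ variables with error below $\gamma/8$, with probability at least $1-\delta$. The threshold $\gamma/2$ then decides every test correctly, and the sample contains a point of every required event. At a fixed margin, $O(\log n)$ observations therefore suffice for Algorithm 2.

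## 6. From the pattern to a DAG

An equivalent edge requires a variable to follow at least one of several others. A Markov chain requires its middle variable to precede at least one of its ends. Different contexts can impose both kinds of constraint on the same variables.

**Theorem 6.** *Suppose an algorithm receives the support as a list, and an oracle for all independence statements. The distribution is promised to be stable for a Markovian DAG $G$ with in-degree at most 20 and at most 9 values per variable. Unless $\mathsf P=\mathsf{NP}$, no such algorithm always returns a DAG $H$ with $w_H=w_G$ in polynomial time.*

Under faithfulness one learns a pattern and then extends it to a DAG, and both steps are easy for sparse graphs. With arbitrary zeros, only the first step remains easy.

## 7. Related work

Geiger, Verma and Pearl [2] gave the separation criterion for deterministic nodes. Luo [9] studied learning in semi-deterministic systems, and Statnikov et al. [10] the discovery of multiple Markov boundaries. Yang et al. [11] treat linear models in which observed variables may share exogenous sources. Li et al. [12] handle determinism by exact score-based search and accelerate it with a greedy phase. We know of no earlier polynomial-time, complete procedure for arbitrary exact linear relations or arbitrary discrete supports.

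The family (1) is a staged tree model [13]. Equivalence of two *given* staged trees was characterized by Görgen and Smith [14], and through Horn matrices by Duarte, Marigliano and Sturmfels [6, Corollary 16]. The invariant in Definition 3, and the fact that it determines the model, come from that work. What is new is its recovery from local tests when the order and the support are unknown. Learning methods for context-specific models include [15,16].

The pattern is analogous to Studený's standard imset [7], and (2) adapts the inversion behind characteristic imsets [8]. Definition 2 adapts Pearl's stability [5], and Theorem 4(a) uses Meek's argument [3]. Autonomy is related to the transitivity and ordered stability properties studied by Sadeghi [17]. Growing an ancestral set by independence tests is used in [18,19].

Finding a network with few parameters is NP-hard even with an independence oracle [20,21]. Theorem 6 differs in that the distribution is generic for the sparse network being sought, and its model can be learned efficiently.

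## 8. Conclusions

Deterministic relations and zeros do not prevent complete independence-based learning. Under the variable form of autonomy all ambiguities come from local moves, as Lemeire et al. envisaged. With arbitrary zeros the class still has a short, exact and learnable description, but finding a member is NP-hard.

The results do not cover independencies caused by fine-tuned noise, such as the fair-coin XOR. The exponent $5k+3$ has not been optimized, and the algorithms have not been evaluated experimentally.

## Appendix A. Proofs

### A.1. Autonomy holds

**Proof of Theorem 1.** (a) Suppose $A\perp(B,Pa(X))\mid C$ and (i) fails. Then $X\notin K$, and an active path $p$ joins $A\setminus K$ to $X$. Its last edge does not point into $X$, since otherwise $A$ would be connected to a parent outside $K$.

Suppose an active path joined $X$ to $(B\cup Pa(X))\setminus K$. Appending it to $p$ gives a walk whose non-colliders lie outside $K$ and whose colliders are ancestors of $K$. Such a walk implies an active path, contrary to the assumed independence. Hence $Pa(X)\subseteq K\subseteq cl(C)$ and $(A,X)\perp B\mid C$. This is (ii).

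(b) View the centred variables as vectors. The noisy variables form a basis in which all variables have fixed coordinates. The parameters select the covariance inner product, namely the one for which the standardized noises are orthonormal. Partial covariances are rational in the parameters. Outside a null set, each one that vanishes does so identically.

Let $X$ be noisy, with mechanism $(F,\Phi)$ and standardized noise $\ell$. Suppose $A\perp(B,F)\mid C$. For $y\in\operatorname{span}\Phi$, replacing $\ell$ by $\ell+\varepsilon y$ is a change of the parameters of $X$. Write $\tilde a$ for the residual of $a$ on $C$. Differentiating the partial covariance at $\varepsilon=0$ gives
$$\langle\tilde a,\ell\rangle\langle y,\tilde b\rangle+\langle\tilde a,y\rangle\langle\ell,\tilde b\rangle=0\qquad(a\in A,\ b\in B\cup F).$$
The derivatives of the residuals do not contribute, because they lie in $\operatorname{span}C$.

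If $\langle\tilde a,\ell\rangle=0$ for all $a$, then (i) holds. Otherwise fix an $a$ for which it is nonzero. Taking $y=\ell$ gives $\langle\ell,\tilde b\rangle=0$, and then $\langle y,\tilde b\rangle=0$ for all $y$ and $b$. Thus $(A,\Phi)\perp B\mid C$. Taking $y=b\in F$ gives $\tilde b=0$, so $C$ fixes $F$. ∎

**Proof of Theorem 4.** (a) The support does not depend on the free entries. Outside a null set no further non-deterministic rows coincide, so $M(G)$ is the prescribed family. Up to relabelling values, there are finitely many independence statements. Each is a system of polynomial equations, and so holds identically or on a null set.

(b) Suppose $A\perp(B,F)\mid C$. We may assume that $B$ determines $F$. All probabilities below are conditional on $C$, and we consider only values and outcomes that are possible in $C$. Put $p(b,O)=Q(B=b,O)$. When this is positive, let $\mu_{b,O}$ be the law of $A$ given $B=b$ and $O$.

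Changing the parameters of this mechanism multiplies each outcome $O$ by a factor $h(O)$. Up to normalization, $h$ is an arbitrary positive vector. For a value $b$ inside $F$, the law of $A$ given $b$ becomes
$$\frac{\sum_O h(O)p(b,O)\mu_{b,O}}{\sum_O h(O)p(b,O)}.\tag{3}$$
For $b$ outside $F$ it is unchanged. By hypothesis these laws agree for all $b$, whatever $h$ is. Letting $h$ concentrate on $O$ shows that $\mu_{b,O}=\mu_O$ does not depend on $b$.

If $C\not\subseteq F$, some $b$ lies outside $F$. Every $\mu_O$ then equals the law of $A$ given that $b$, and (i) holds. If $C\subseteq F$ and all $\mu_O$ agree, (i) holds again.

In the remaining case, equate (3) for $b$ and $b'$ and clear denominators. The coefficient of $h(O)h(O')$ gives
$$\big(p(b,O)p(b',O')-p(b,O')p(b',O)\big)(\mu_O-\mu_{O'})=0.$$
So the nonzero columns $p(\cdot,O)$ and $p(\cdot,O')$ are proportional whenever $\mu_O\ne\mu_{O'}$. Such pairs connect all outcomes, so $B\perp\Phi\mid C$. Together with $\mu_{b,O}=\mu_O$ this gives (ii). ∎

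### A.2. Lemmas common to both forms

A *condition* is a set of variables in the variable form, and a nonempty event in the event form. A *schedule* is a sequence $(F_1,\Phi_1),\dots,(F_N,\Phi_N)$ of nontrivial autonomous mechanisms such that, with $W_j=(\Phi_1,\dots,\Phi_j)$,
$$W_{j-1}\text{ determines }F_j,\qquad \Phi_j\perp W_{j-1}\mid F_j,\qquad W_N\text{ determines }V.\tag{4}$$
The nontrivial mechanisms of a Markovian autonomous DAG, listed in topological order, form a schedule. In the event form, this uses that different contexts of one variable are disjoint.

**Lemma 1.** *Let $J$ be a set of indices above $t$. Suppose that each $F_j$ with $j\in J$ is determined by $W_t$ and the earlier mechanisms in $J$. Moving the mechanisms in $J$, in order, to directly after position $t$ gives a schedule.*

**Proof.** It suffices to exchange $j$ and $j+1$ when $W_{j-1}$ determines $F_{j+1}$. In that case (4) gives $\Phi_{j+1}\perp W_{j-1}\mid F_{j+1}$ and $\Phi_j\perp\Phi_{j+1}\mid W_{j-1}$. Contraction gives $\Phi_j\perp(W_{j-1},\Phi_{j+1})\mid F_j$. ∎

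**Lemma 2.** *Let $(F,\Phi)$ be autonomous.*

*(a) It remains so if $\Phi$ is replaced by a smaller flat containing $F$, or by a coarser partition of $F$.*

*(b) Let $(F',\Phi')$ be autonomous, where $F'=\Phi$ in the variable form and $F'$ is a part of $\Phi$ in the event form. Then $(F,(\Phi,\Phi'))$ is autonomous.*

*(c) In the variable form, $(F',\Phi)$ is autonomous for every flat $F'$ with $F\subseteq F'\subseteq\Phi$.*

**Proof.** Part (a) is decomposition.

For (b), note that a condition fixing $F'$ also fixes $F$ and determines $\Phi$. Suppose $A\perp(B,F)\mid C$. If (i) holds for the first mechanism, apply the second to $A\perp(B,\Phi)\mid C$. Its alternatives give (i) and (ii), respectively. If (ii) holds for the first, apply the second to $B\perp(A,\Phi)\mid C$. Its alternatives give (ii) and (i), respectively.

For (c), apply autonomy with $(B,F')$ in place of $B$. Alternative (ii) then implies $F'\perp F'\mid C$, so $C$ fixes $F'$. ∎

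**Lemma 3.** *In a schedule, suppose $A\perp\Phi_i\mid C$ for every $i\le j$ such that $C$ fixes $F_i$. Then $A\perp W_j\mid C$.*

**Proof.** Assume inductively that $A\perp W_{i-1}\mid C$, and apply autonomy of mechanism $i$. Alternative (i) is the next step. Under (ii) we have both $(A,\Phi_i)\perp W_{i-1}\mid C$ and $A\perp\Phi_i\mid C$. Weak union and contraction give $A\perp W_i\mid C$. ∎

**Lemma 4.** *Take a schedule of small mechanisms. Let $(F,\Phi)$ be locally autonomous, with $F$ determined by $W_t$. Call $j>t$ active if $\Phi\not\perp\Phi_j\mid F_j$.*

*(a) If $j$ is inactive, then $\Phi_j\perp(W_{j-1},\Phi)\mid F_j$. In particular $\Phi\perp\Phi_j\mid W_{j-1}$.*

*(b) If $j$ is active, then $F_j$ fixes $F$ and $(\Phi_j,\Phi)\perp W_{j-1}\mid F_j$.*

*(c) Let $j$ be active, and let $R$ be a condition determined by $W_{j-1}$ with $\Phi\perp W_{j-1}\mid R$. In the event form, assume that $R$ meets $F_j$. Then $R$ fixes $F_j$.*

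**Proof.** By (4), local autonomy applies with $A=\Phi_j$, $C=F_j$, and $B$ either constant or equal to $\Phi_i$ for some $i<j$.

If $j$ is active, (i) is impossible. So (ii) holds for each such $B$, and Lemma 3 gives (b).

If $j$ is inactive, either alternative gives $\Phi_j\perp\Phi_i\mid F_j,\Phi$. Apply Lemma 3 with the condition $F_j\cup\Phi$, or with each nonempty event $F_j\cap\{\Phi=\varphi\}$. This gives $\Phi_j\perp W_{j-1}\mid F_j,\Phi$, and contraction gives (a).

For (c), apply autonomy of mechanism $j$ to $\Phi\perp W_{j-1}\mid R$. Alternative (i) would make $\Phi$ and $\Phi_j$ independent given $W_{j-1}$. In the event form it would do so for a value of $W_{j-1}$ inside $R\cap F_j$. By (b), their conditional joint law there is their joint law given $F_j$. This contradicts activity, so (ii) holds. ∎

### A.3. The variable form

**Lemma 5.** *In Lemma 4, suppose also that $\Phi\ne F$ and $\Phi\perp W_t\mid F$. List the active mechanisms in order as $(F^1,\Phi^1),\dots,(F^m,\Phi^m)$, and put $\Phi^0=F$. Then $m\ge1$,*
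$$F\subseteq F^i\subseteq\Phi^{i-1}\quad(1\le i\le m),\qquad\text{and}\qquad\Phi\subseteq\Phi^m.$$

**Proof.** We maintain $\Phi\perp W_j\mid R$, where $R$ is the last $\Phi^i$ reached. Initially $j=t$ and $R=F$. Lemma 4(a) preserves this at an inactive index. At an active index, parts (b) and (c) give $F\subseteq F_j\subseteq R$, and (b) gives $\Phi\perp W_j\mid\Phi_j$. At the end $\Phi\perp V\mid R$, so $\Phi\subseteq R$. Since $\Phi\ne F$, some index was active. ∎

**Proof of Theorem 2.** A reversal preserves the Markov condition [4], and it preserves autonomy by Lemma 2. A replacement leaves the nontrivial mechanisms unchanged. The graphs before and after it have a common topological order, so it also preserves the Markov condition. Both moves are reversible.

Conversely, let $G$ and $H$ be Markovian and autonomous. Let $U$ be an ancestral set of both, whose members have the same parents in both. We enlarge $U$ by moves, starting from $\emptyset$.

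We use the following observation. If an ancestral set determines a variable outside it, the Markov condition makes that variable deterministic. A replacement can then give it any determining subset of the ancestral set as parents. Applying this in both graphs, we may assume $U=cl(U)$.

If $U\ne V$, choose $X\notin U$ with $Pa_H(X)\subseteq U$, and let $(F,\Phi)$ be its mechanism in $H$. Order $G$ with $U$ first, and apply Lemma 5 with $k=n$. The active mechanisms belong to noisy variables $Y_1,\dots,Y_m$. A noisy variable is not determined by its predecessors, so $Y_i\notin U\cup\Phi^1\cup\dots\cup\Phi^{i-1}$. Also, (4) gives $\Phi^i\cap U\subseteq F^i$, and hence $\Phi^i\cap U=F$ by induction.

Say that a graph *displays* $\Phi^i$ if $\Phi^i\setminus U$ can be listed so that the parents of each member are $F$ and the earlier members. Trivially $G$ displays $\Phi^0$. Suppose the current graph displays $\Phi^{i-1}$.

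1. Consecutive members of the list are joined by covered edges, so reversals can permute the list freely. Bring $F^i\setminus U$ to the front. Now $U\cup F^i$ is ancestral.
2. The parents of $Y_i$ have not yet been changed, so their closure is $F^i$. Replace them by $F^i$.
3. The other members of $\Phi^i$ are determined by $F^i\cup\{Y_i\}$. Append them after $Y_i$, one at a time, using the observation.

The graph now displays $\Phi^i$. Once it displays $\Phi^m$, bring $X$ to the front and replace its parent set $F$ by $Pa_H(X)$. The two graphs then agree on $U\cup\{X\}$. ∎

**Proof of Theorem 3.** We show that the mechanisms chosen so far begin a schedule of small mechanisms, with $U=cl(W_t)$. Initially $G$ supplies this schedule. If $U\ne V$, its next mechanism is a candidate in S2a.

Let $(F,\Phi)$ be the chosen candidate and apply Lemma 5. By Lemma 1, we may assume that the active mechanisms directly follow position $t$. Replace them by
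$$(F,\Phi^m),\ (F^m,\Phi^{m-1}),\ \dots,\ (F^2,\Phi^1),\tag{5}$$
omitting trivial pairs. These mechanisms are small. By induction, Lemma 2(a) and (b) make each $(F,\Phi^i)$ autonomous. Lemma 2(c) then makes all pairs in (5) autonomous.

To verify (4), put $\Psi^i=\Phi^i\cup\dots\cup\Phi^m$, which contains $F^i$. Downward induction, using weak union and contraction, gives
$$\Psi^i\perp(W_t,\Phi^1,\dots,\Phi^{i-1})\mid F^i.$$
Since $F^1=F$, the case $i=1$ gives $\Phi^m\perp W_t\mid F$. It also gives $\Phi^{i-1}\perp W_t\mid\Psi^i$ for $i\ge2$. Contracting this with $\Phi^{i-1}\perp\Psi^i\mid F^i$ yields $\Phi^{i-1}\perp(W_t,\Psi^i)\mid F^i$. Later mechanisms have the same past as before. So we again have a schedule.

Its next mechanism $(F,\Phi^m)$ is itself a candidate. Maximality gives $\Phi=\Phi^m$, which proves the invariant.

The output is Markovian by weak union and autonomous by Lemma 2. There are at most $n$ rounds and $O(n^{2k+1})$ small mechanisms, each of which needs one check of local autonomy. This gives the bound on the tests. The last assertion is Theorem 2. ∎

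### A.4. The event form

**Proof of Theorem 5.** (a) Choose $Q\in M(G)$ whose independencies all hold throughout $M(G)$. By $r$-stability, the algorithm gets the same answers from $P$ and $Q$. We may therefore work with $Q$, for which the mechanisms of $G$ are autonomous by Theorem 4(b).

We maintain a schedule of these mechanisms and an index $t$ such that:

- all outcomes of the first $t$ mechanisms are in $L$;
- $W_t$ determines every member of $L$ and of $U$;
- $w$ is the contribution of the first $t$ mechanisms to $w_G$.

This holds initially with $t=0$. Consider the treatment of an event $F$, which is determined by $W_t$.

*Step 1: the mechanisms behind an accepted event.* Fix $E\in\mathcal A$, and apply Lemma 4 to $\Phi=\{E,F\setminus E\}$. If $F\subseteq F_i$ with $i\le t$, the tests against $L$ give $E\perp\Phi_i\mid F$. Lemma 3 therefore gives $E\perp W_t\mid F$.

We construct partitions $\rho_j$ of $F$, determined by $W_j$, such that
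$$E\perp W_j\mid R\qquad\text{for every part }R\text{ of }\rho_j.\tag{6}$$
Start with $\rho_t=\{F\}$. At an inactive index keep the partition, using Lemma 4(a). At an active index, Lemma 4(b) gives $F_j\subseteq F$. By Lemma 4(c), every part meeting $F_j$ lies inside it. So $F_j$ is a union of parts. Replace these parts by the outcomes of $\Phi_j$. Lemma 4(b) shows that (6) still holds.

At $j=N$, (6) says that $E$ is a union of parts. Thus $E$ is determined by $W_t$ and its active mechanisms. Likewise, each active $F_j$ is determined by $W_t$ and the earlier active mechanisms.

*Step 2: these mechanisms are accepted too.* Each update merges parts and then splits one part by an autonomous mechanism. By Lemma 2, every $(F,\rho_j)$ is autonomous. For an outcome $O$ of mechanism $j>t$, (4) gives
$$Q(O\mid W_t)=\theta_j(O)\,Q(F_j\mid W_t).$$
Hence $\rho_j\perp W_t\mid F$ by induction. Every nonempty proper union of parts therefore passes both tests of S2a. In particular, an active mechanism has its outcomes in $\mathcal A$ and its context in $\mathcal A\cup\{F\}$.

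Let $J$ contain the indices that are active for some $E\in\mathcal A$. By Step 1 and Lemma 1, they can be moved to directly after position $t$. Increasing $t$ by $|J|$ then preserves the first two invariants.

*Step 3: the weights.* We use the numbering before this move. Let $u_J$ be the contribution of $J$ to $w_G$. By Step 2 it is supported on $\mathcal A\cup\{F\}$.

Write $O_j(\omega)$ for the outcome containing $\omega\in F_j$, and $W_j(\omega)$ for the level set of $W_j$ containing $\omega$. With brackets denoting truth values, for $\omega\in E$ we have
$$\sum_{E':\ \omega\in E'\subseteq E}u_J(E')=\sum_{j\in J:\ \omega\in F_j}\big([O_j(\omega)\subseteq E]-[F_j\subseteq E]\big).\tag{7}$$
For $E=F$ every term vanishes. For $E\in\mathcal A$, $j>t$ and $\omega\in F_j$, we claim
$$[O_j(\omega)\subseteq E]-[F_j\subseteq E]=[W_j(\omega)\subseteq E]-[W_{j-1}(\omega)\subseteq E].$$
An event lies in $E$ exactly when the conditional probability of $E$ given it is one. If $j$ is inactive for $E$, both differences vanish by Lemma 4(a). If it is active, the corresponding terms agree by Lemma 4(b). This proves the claim.

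The right-hand difference also vanishes when $\omega\notin F_j$. So (7) telescopes to $[W_N(\omega)\subseteq E]-[W_t(\omega)\subseteq E]$. This equals one, since $W_N(\omega)=\{\omega\}$ and $Q(E\mid W_t(\omega))=Q(E\mid F)<1$. Thus $u_J$ solves (2), whose solution is unique. The third invariant follows.

*Step 4: nothing is missed.* Suppose a mechanism $j>t$ has context $F$. By (4) and Lemma 2(a), its outcomes belong to $\mathcal A$. It is active for each of them, so $j\in J$.

At termination, suppose $Pa_G(X)\subseteq U$. All contexts of $X$ have then been treated, so the outcomes of its mechanisms are in $L$. Step S2c has therefore put $X$ in $U$. By induction $U=V$ and all contexts have been treated. Hence $t=N$ and $w=w_G$.

There are $O(n^k)$ events $F$, $O(n^{k+1})$ candidates for each, and $O(n^{3k+2})$ tests per candidate. A test involves at most $k+(k+1)+(3k+2)=r$ variables.

(b) For any DAG $H$ and any $\omega\in\Omega$, Definition 3 gives
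$$\prod_{E\ni\omega}P(E)^{w_H(E)}=\prod_X P\big(X(\omega)\mid Pa_H(X)(\omega)\big).$$
If $w_H=w_G$, the left side equals $P(\omega)$. The network on the right, completed arbitrarily at impossible parent values, thus gives $\Omega$ mass one and equals $P$. So $H$ is Markovian.

By (1), $M(G)$ consists exactly of the distributions with support $\Omega$ that satisfy $Q(\omega)=\prod_{E\ni\omega}Q(E)^{w_G(E)}$ on $\Omega$. The same holds for $H$. Hence $M(H)=M(G)$, and stability carries over.

(c) By (a), one run of Algorithm 2 returns both $w_G$ and $w_H$. ∎

### A.5. Hardness

**Proof of Theorem 6.** Satisfiability is NP-complete when clauses have at most three literals and each Boolean variable occurs at most three times [22]. For each Boolean variable $i$, create literal nodes $L_i^+,L_i^-$ and a node $M_i$. For each clause $c$, create a node $K_c$. We use two types of ordering constraint.

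- **Type I:** a node $Y$ follows at least one member of a set $S$. We require $K_c$ to follow one of its literals. We also require $M_i$ to follow $K_c$ whenever $c$ mentions $i$.
- **Type II:** $M_i$ precedes at least one of $L_i^+,L_i^-$.

A satisfying assignment gives a valid order: true literals, clause nodes, the $M_i$, false literals. Conversely, in a valid order choose for each clause a literal that precedes its node. Two opposite chosen literals would both precede their $M_i$. So the choices are consistent and satisfy the formula. Each node occurs in at most four constraints.

*The distribution.* Number the constraints $1,\dots,m$, and draw an index $I$ with positive probabilities $\lambda_g$. Put $\Omega_g=\{I=g\}$. Add selector variables $D_g=\operatorname{sign}(I-g)$, and add a private helper variable to each Type I constraint.

On $\Omega_g$, each variable of constraint $g$ takes a value $(g,\text{bit})$, and all other nodes and helpers are blank.

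- In Type I, all members of $S$ carry one random bit $a$. The helper carries an independent bit $z$, and $Y$ carries $a\oplus z$.
- In Type II, the bits of $L_i^+,M_i,L_i^-$ form a positive Markov chain.

Let $\mathcal M$ be the family obtained by varying all these probabilities. Choose $P\in\mathcal M$ whose independencies all hold throughout $\mathcal M$. The support has at most $8m$ points. Each has probability $\lambda_g$ times a polynomial of bounded size. The oracle can therefore be simulated in polynomial time by expanding the independence equations, which are homogeneous in $\lambda$.

*A valid order fulfils the promise.* Place the selectors first, as a chain, then the helpers, then the nodes in the valid order. Give each node or helper as parents the selectors and the earlier variables of its constraints. This DAG $G$ is Markovian, with in-degree at most 20 and at most 9 values per variable.

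Its event mechanisms generate $I$, the two independent bits of each Type I constraint, and the Markov chain of each Type II constraint. The labels $g$ keep the contexts of different constraints apart. Hence $M(G)=\mathcal M$, and $P$ is stable for $G$.

*Any output gives a valid order.* Suppose $w_H=w_G$. By Theorems 5(b) and 4(b), $H$ is Markovian and its event mechanisms are autonomous. Take a topological order of $H$.

Suppose a Type I constraint $g$ is violated. On $\Omega_g$, the predecessors of $Y$ are functions of $z$. Let $(F,\Phi)$ be a mechanism of $Y$ whose context meets $\Omega_g$. Then $a\perp(z,F)\mid\Omega_g$. Alternative (i) fails, because $z$ and $\Phi$ determine $a$ on $F\cap\Omega_g$. Alternative (ii) fails, because $a$ and $Y$ determine $z$.

Suppose a Type II constraint $g$ is violated, say in the order $L,L',M$. The value of $L$ reveals whether $\Omega_g$ occurs. On $\Omega_g$, the predecessors of $L'$ are functions of $L$, and $L'$ depends on $L$. So $F=\{L=(g,0)\}$ is a context of $L'$. With $C=\{M=(g,0)\}$ we have $L'\perp(L,F)\mid C$. Alternative (i) fails, because the mechanism determines $L'$ on $F\cap C$. Alternative (ii) fails, because $C\not\subseteq F$.

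The order is therefore valid. Running the supposed algorithm for its allotted time, and checking a topological order of its output, decides satisfiability. ∎
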